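# Simultaneous moment estimation for statistics from strongly mixing marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Sherman (2001) proved that subsampling estimates a moment of a general statistic consistently, for one statistic and one subsample size fixed in advance. We determine when consistency holds simultaneously for a growing family of statistics and sizes. The marked point process is assumed stationary and strongly mixing on pairs of cubes, with no rate. Let the subregions grow, and let their linear sizes $c_{n,i}$, relative to the observed region, tend to zero uniformly. For bounded statistics, or statistics with a uniformly square integrable envelope, the largest error tends to zero in $L_2$ if $\sum_i c_{n,i}^A\to0$ for some finite $A$. If this condition fails, simultaneous consistency fails for indicator statistics of some Poisson-sampled field that satisfies the assumptions of Politis and Sherman. For bounded statistics, the ratio $c$ may therefore be chosen from the data in any way such that $c\to0$ and $cn\to\infty$ in probability, provided $1/c$ is rounded to an integer. The rounding cannot be omitted in general. A median version of the estimator gives consistency in probability for uniformly integrable statistics.

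**AMS subject classifications:** primary 62M30; secondary 62G09, 60G55.

**Keywords and phrases:** Data-based subsample size, marked point processes, maximal inequality, random fields, strong mixing, subsampling.

## 1 Introduction

Let $\Xi$ be a stationary marked point process on $\mathbf R^d$, observed in a region $K_n=nK$. The standard example consists of the pairs $(s,Z(s))$, where $Z$ is a homogeneous random field and $s$ runs through an independent point process $N$. Let $h(K_n)$ be a statistic whose expectation converges to an unknown $\gamma$. Subsampling estimates $\gamma$ by averaging the statistic over the translates of $K_{\lfloor cn\rfloor}$ that fit inside $K_n$.

For lattice data this method was developed by Carlstein (1986) and Sherman (1996), among others. Theorem 1 of Politis and Sherman (2001) establishes its $L_2$ consistency for marked point processes. It assumes a bounded moment of order $2+\delta$, strong mixing of $Z$, maximal correlation mixing of $N$, and a deterministic $c$ with $c\to0$ and $cn\to\infty$. No mixing rate is needed. Later work treats nonstationary strongly mixing point processes (Biscio and Waagepetersen, 2019) and Gaussian long memory (Bai and Taqqu, 2017), again with deterministic sizes.

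In practice many moments may be estimated at once, and $c$ is chosen from the data, for instance by the method of Hall and Jing (1996). This calls for control of the largest error in a growing family. Politis, Romano and Wolf (2001) allow a data-dependent block size in the subsampling distribution estimator, for independent data and, under a rate condition on the mixing coefficients, for time series. The usual deviation and maximal inequalities under strong mixing also rely on rates; see Rio (2017), Alvarez and Pinto (2023) and Hill (2025). Uniform laws without rates are known for a fixed class of functions, under absolute regularity (Nobel and Dembo, 1993) or finite VC dimension (Adams and Nobel, 2010). They do not cover arbitrary statistics of growing subregions.

We show that no rate is needed. Consider $D_n$ statistics, the $i$th computed on subregions of relative size $c_{n,i}$. Assume that the subregions grow and that the relative sizes tend to zero, both uniformly in $i$. Then simultaneous consistency holds for all bounded statistics and all stationary processes that are strongly mixing on pairs of cubes if and only if

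$$\sum_{i=1}^{D_n}c_{n,i}^{A}\to0\quad\text{for some }A<\infty. \tag{1}$$

For $D_n=1$, condition (1) is just $c\to0$, and our theorem contains that of Politis and Sherman. To our knowledge both directions are new for growing families. Unbounded statistics need either an envelope condition or a modified estimator, and we show that this restriction is real.

The proof has two steps. Statistics with comparable values of $\log(1/c_{n,i})$ are handled by a recursion over scales, in the spirit of Ibragimov (1975), combined with the Hilbert space covariance inequality of Dehling and Philipp (1982). The number of such groups can be unbounded, and without a rate their errors cannot be summed. The second step combines the groups by a last-exit decomposition over scales. Its scales are selected by an energy increment argument, a standard device whose entropy version appears in Tao (2016). The converse uses the partition theorem of Yao and Yao (1985).

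Section 2 describes the mixing condition and the regions. Section 3 states the results on moments and variances, and Section 4 applies them to the choice of the subsample size. Section 5 contains the proofs.

## 2 Dependence conditions and observation regions

### 2.1 The mixing condition

Distances are in the sup-norm, cubes are closed with sides parallel to the axes, and $|E|$ is the volume of $E$. Let $\mathcal F(E)$ be generated by the points of $\Xi$ in $E$ and their marks. For $\sigma$-algebras $\mathcal A_1,\mathcal A_2$, put

$$\alpha(\mathcal A_1,\mathcal A_2)=\sup_{A_k\in\mathcal A_k}|P(A_1\cap A_2)-P(A_1)P(A_2)|.$$

Let $\alpha(l)$ be the supremum of $\alpha(\mathcal F(Q),\mathcal F(Q'))$ over all pairs of cubes that have a common side $m\ge l$ and lie at distance at least $m$. Our only dependence assumption is

$$\alpha(l)\to0\quad\text{as }l\to\infty. \tag{2}$$

Marks and locations may depend on each other.

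Politis and Sherman take $Z$ and $N$ independent and assume

$$\alpha_Z(l;l^d)\to0,\qquad \rho_N(l;l^d)\to0. \tag{3}$$

Here $\alpha_Z(l;l^d)$ is the largest strong mixing coefficient of $Z$ between a compact convex set of volume at most $l^d$ and a translate at distance at least $l$. The coefficient $\rho_N$ is defined in the same way from maximal correlations of $N$. Conditioning on $N$ gives $\alpha(l)\le\sup_{m\ge l}\{\alpha_Z(m;m^d)+\rho_N(m;m^d)\}$, so (3) implies (2).

### 2.2 Regions and subregions

Let $K\subset[0,1]^d$ be compact, with nonempty interior and $|\partial K|=0$. Any convex body in $[0,1]^d$ qualifies. Fix $\kappa>0$ such that $K$ contains a cube of side $\kappa$, and write $K_b=bK$.

A *statistic of size $b$* is a measurable function $h(K_b)$ of the configuration in $K_b$. Its replicate $h(K_b+y)$ is the same function applied to the configuration in $K_b+y$, shifted back by $y$. The allowed displacements form the set

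$$W_{n,b}=\{y\in K_n:K_b+y\subset K_n\}.$$

We only consider $b\le\kappa n/2$, and then $|W_{n,b}|\ge(\kappa n/2)^d$.

## 3 Simultaneous estimation based on subsampling

### 3.1 Moment estimation

The estimator of Politis and Sherman is

$$\bar h_n(b)=\frac1{|W_{n,b}|}\int_{W_{n,b}}h(K_b+y)\,dy. \tag{4}$$

For each $n$, let $b_{n,1},\dots,b_{n,D_n}$ be positive integers, not necessarily distinct, and put $c_{n,i}=b_{n,i}/n$. We impose the usual condition on subsample sizes uniformly:

$$\max_i c_{n,i}\to0,\qquad \min_i b_{n,i}\to\infty. \tag{5}$$

Let $h_{n,i}$ be an arbitrary statistic of size $b_{n,i}$, and let $\bar h_{n,i}$ be the corresponding estimator (4). The *envelope* is $H_n=\max_i|h_{n,i}(K_{b_{n,i}})|$.

**Theorem 1.** *Assume (5).*

*(a) Suppose that (1) and (2) hold and that $\{H_n^2\}$ is uniformly integrable. Then*

$$\max_{i\le D_n}|\bar h_{n,i}-Eh_{n,i}|\xrightarrow{L_2}0 .$$

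*(b) Suppose that (1) fails. Then there are a homogeneous field $Z$ and an independent Poisson process $N$ satisfying (3), and $\{0,1\}$-valued statistics $h_{n,i}$ of sizes $b_{n,i}$, such that*

$$\max_iEh_{n,i}\to0,\qquad \limsup_{n\to\infty}E\max_i\bar h_{n,i}\ge\tfrac12 .$$

*If the sizes are distinct for each $n$, one can take $h_{n,i}=h(K_{b_{n,i}})$ for a single sequence $h(K_b)$ with $Eh(K_b)\to0$.*

Taking $D_n=1$ in (a) recovers Theorem 1 of Politis and Sherman under weaker assumptions. That case is routine, and the content of the theorem lies in the maximum. For statistics of a common relative size $c_n$, condition (1) says that $D_n$ is bounded by a fixed power of $1/c_n$. The power is arbitrary, however slowly $\alpha(l)$ decays.

The first step of the proof gives a finite-sample bound. For one bounded statistic, the usual covariance calculation bounds the variance of (4) by a multiple of $c^d+\alpha(cn)$. The maximum over polynomially many statistics obeys almost the same bound.

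**Theorem 2.** *For each $\eta\in(0,1)$ there is $C=C(K,\eta)$ with the following property. Let $\Xi$ be any stationary marked point process, let $0<u\le\kappa n/2$, and let $h_1,\dots,h_D$ be statistics of sizes at most $u$ with $|h_i|\le1$. Then*

$$E\max_{i\le D}|\bar h_i-Eh_i|^2\le C\,D^{C/\log(n/u)}\,\{(u/n)^d+\alpha(u)\}^{1-\eta}.$$

### 3.2 Unbounded statistics and variance estimation

The envelope condition in Theorem 1(a) cannot be replaced by the moment bound of Politis and Sherman, as the following example shows.

Take $K=[0,1]^d$ and a unit rate Poisson process with independent uniform marks. For $b\ge6$, choose disjoint sets $I_b\subset[0,1]$ of length $b^{-d-1/2}$. Let $h(K_b)$ equal $b^{1/8}$ if some point in $K_b$ has its mark in $I_b$, and zero otherwise. Then $Eh^4(K_b)\le1$ and $Eh(K_b)\to0$. The integers $b\in[u_n/2,u_n]$, with $u_n=n^{1-1/(10d)}$, satisfy (1) and (5). With probability tending to one, some point of $[n/3,2n/3]^d$ has its mark in one of these $I_b$. For that $b$ we have $\bar h_n(b)\ge b^{1/8}(b/n)^d\to\infty$.

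A median of means, as in Nemirovsky and Yudin (1983), removes the difficulty. Put $m=\lceil\sqrt{nb}\,\rceil$. The estimator $\bar h_m(b)$ is itself a statistic of size $m$. Let $\tilde h_n(b)$ be the lower median of its replicates when the displacement is uniform on $W_{n,m}$.

**Theorem 3.** *Assume (1), (2) and (5), and that the family of all $h_{n,i}$ is uniformly integrable. Then $\max_i|\tilde h_{n,i}-Eh_{n,i}|\to0$ in probability.*

Now let $S(K_n)$ estimate a parameter $\beta$, and put $t(K_b)=\tau_b\{S(K_b)-ES(K_b)\}$ for known constants $\tau_b>0$. The regular case is $\tau_b=|K_b|^{1/2}$. Assume that

$$Et^2(K_b)\to\theta\quad\text{and}\quad\{t^2(K_b)\}\text{ is uniformly integrable}. \tag{6}$$

The variance estimator $\hat\theta_n(b)$ of Politis and Sherman is $\tau_b^2$ times the variance of $S(K_b+y)$ for $y$ uniform on $W_{n,b}$. Let $\tilde\theta_n(b)$ be the lower median of the replicates of $\hat\theta_m(b)$, with $m$ as above.

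**Corollary 1.** *Assume (2) and (6). Let $\mathcal B_n$ be nonempty sets of sizes satisfying (1) and (5). Then, in probability,*

$$\max_{b\in\mathcal B_n}|\tilde\theta_n(b)-\theta|\to0,\qquad \min_{b\in\mathcal B_n}\hat\theta_n(b)\to\theta .$$

Thus no choice from $\mathcal B_n$ can make the original estimator $\hat\theta_n$ asymptotically too small.

## 4 Choosing the subsample size from the data

Let $l_n\to\infty$ and $u_n=o(n)$. Two sets of candidate sizes are of particular interest.

(i) *The sizes $\lfloor n/k\rfloor$, $k=1,2,\dots$, that lie in $[l_n,u_n]$.* Here $\sum(b/n)^2\le\sum_{k>n/(u_n+1)}k^{-2}\to0$. So (1) always holds.

(ii) *All integers in $[l_n,u_n]$, where $l_n\le u_n/2$.* Here $\sum(b/n)^A$ is of order $u_n^{A+1}/n^A$. So (1) holds if and only if $u_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$.

The next result also covers the subsampling distribution estimator of Politis, Paparoditis and Romano (1998). Let $\hat F_{n,b}(x)$ be the proportion of $y\in W_{n,b}$ for which $\tau_b\{S(K_b+y)-S(K_n)\}\le x$.

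**Corollary 2.** *Assume (2). Let $\hat c>0$ be any function of the data with $\hat c\to0$ and $\hat cn\to\infty$ in probability, and put $\hat b=\lfloor n/\lceil1/\hat c\rceil\rfloor$. The following limits hold in probability.*

*(a) Let $Eh(K_b)\to\gamma$. If the $h(K_b)$ are uniformly bounded, then $\bar h_n(\hat b)\to\gamma$. If they are uniformly integrable, then $\tilde h_n(\hat b)\to\gamma$.*

*(b) Under (6), $\tilde\theta_n(\hat b)\to\theta$ and $(\theta-\hat\theta_n(\hat b))^+\to0$.*

*(c) Suppose that $\tau_b\{S(K_b)-\beta\}$ converges in law to a continuous distribution function $F$, and that $\tau_{\hat b}/\tau_n\to0$ in probability. Then $\sup_x|\hat F_{n,\hat b}(x)-F(x)|\to0$.*

*If also $P(\hat c\le n^{-\varepsilon})\to1$ for some $\varepsilon>0$, the same statements hold for $\hat b=\lfloor\hat cn\rfloor$.*

Rounding changes the size only by a factor $1+o_P(1)$, but it cannot be omitted in general. To see this, apply Theorem 1(b) to the set (ii) with $u_n=n/\log n$, and let $\hat b$ maximize $\bar h_n(b)$. The relative size tends to zero and the size tends to infinity, yet $\bar h_n(\hat b)$ is inconsistent.

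## 5 Technical proofs

If $Q=a+[0,m]^d$, we write $Q^+=a+[0,2m]^d$. We use the following consequence of Grothendieck's inequality.

**Lemma 1** (Dehling and Philipp, 1982). *If $X,X'$ take values in the unit ball of a separable real Hilbert space, then*

$$|E\langle X,X'\rangle-\langle EX,EX'\rangle|\le10\,\alpha(\sigma(X),\sigma(X')).$$

### 5.1 Proof of Theorem 2

In this subsection, $\|x\|_p=(D^{-1}\sum_i|x_i|^p)^{1/p}$ on $\mathbf R^D$. The inner product is normalized in the same way, and products of vectors are taken coordinatewise.

**Lemma 2.** *Let $X,X'$ take values in $[-1,1]^D$, with $EX_i^2\le\sigma^2$ and $EX_i'^2\le\sigma^2$ for all $i$. Let their strong mixing coefficient be at most $\alpha$. For $r\ge1$, put $R=\|X\|_{2r}$ and $R'=\|X'\|_{2r}$. Then*

$$E\|XX'\|_r\le(E[RR'])^{1-1/r}(\sigma^2+10\alpha)^{1/r}.$$

*Proof.* Put $v_i=|X_i|^r/R^{r-1}$, with $v=0$ if $R=0$, and define $v'$ likewise. Then $\|v\|_2=R\le1$ and

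$$\|XX'\|_r=(RR')^{1-1/r}\langle v,v'\rangle^{1/r}.$$

By the Cauchy–Schwarz inequality, $(Ev_i)^2\le\sigma^2E[(|X_i|/R)^{2r-2};R>0]$. On $\{R>0\}$, the average over $i$ of $(|X_i|/R)^{2r-2}$ is at most one, by Jensen's inequality. Hence $\|Ev\|_2\le\sigma$, and likewise $\|Ev'\|_2\le\sigma$. Lemma 1 gives $E\langle v,v'\rangle\le\sigma^2+10\alpha$. Hölder's inequality completes the proof. $\square$

**Lemma 3.** *Let $h_1,\dots,h_D$ be statistics of sizes $b_i\le u$ with $|h_i|\le1$, and let $W_i$ be Borel sets. Put*

$$X_i(Q)=\frac1{2|Q|}\int_{Q\cap W_i}\{h_i(K_{b_i}+y)-Eh_i\}\,dy.$$

*For $\eta\in(0,1)$ there is $C=C(d,\eta)$ such that every cube $Q$ of side $m\ge2u$ satisfies*

$$E\max_iX_i(Q)^2\le CD^{C/\log(m/u)}\{(u/m)^d+\alpha(u)\}^{1-\eta}.$$

*Proof.* Put $\varepsilon=\eta/3$. Fix an integer $M$ with $M^{d\varepsilon}\ge2\cdot7^d$, and let $q=(7/M)^d$. Then

$$M^{-d}\le2q\le M^{-d(1-\varepsilon)}<1.$$

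Let $L$ be the largest integer with $uM^L\le m$, and put

$$B=2+4\log(1/q),\qquad r=\frac{\varepsilon L}{B\log(1/\varepsilon)}.$$

Since $|X_i|\le1$, the claim is trivial when $m/u$ is bounded by a constant depending on $d$ and $\eta$. We may therefore assume that $r\ge1$ and $1/r\le C/\log(m/u)$.

For $0\le k\le L$, let $a_k=mM^{k-L}$, so that $a_k\ge uM^k$. Let $x_k\le1$ be the supremum of $E\|X(Q)\|_{2r}^2$ over cubes of side $a_k$.

*The recursion.* Let $Q$ have side $a_k$. The vector $X(Q)$ is $\mathcal F(Q^+)$-measurable. In the double integral for $EX_i(Q)^2$, apply Lemma 1 to the pairs of displacements at distance at least $2u$. This gives

$$EX_i(Q)^2\le(4u/a_k)^d+10\alpha(u).$$

Put $\delta_k=4^d(2q)^k+20\alpha(u)$. This sequence is nonincreasing, and $\delta_{k+1}\ge2q\delta_k$.

Split a cube $Q$ of side $a_{k+1}$ into $M^d$ cubes $Q_j$ of side $a_k$. Since $X(Q)$ is the average of the $X(Q_j)$,

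$$\|X(Q)\|_{2r}^2=\|X(Q)^2\|_r\le M^{-2d}\sum_{j,j'}\|X(Q_j)X(Q_{j'})\|_r .$$

Each summand has expectation at most $x_k$, by the Cauchy–Schwarz inequality. For all but a proportion at most $q$ of the pairs, the lower corners are at distance at least $4a_k$. Then $Q_j^+$ and $Q_{j'}^+$ are at distance at least $2a_k$, and Lemma 2 bounds the expectation by $x_k^{1-1/r}\delta_k^{1/r}$. Consequently

$$x_{k+1}\le x_k\{q+(1-q)\min(1,\delta_k/x_k)^{1/r}\}. \tag{7}$$

In particular, $x_k$ is nonincreasing. We may assume that all $x_k$ are positive.

*A first bound.* We claim that

$$x_k\le q^{-2r}\delta_k. \tag{8}$$

This is clear for $k=0$. Suppose it holds for $k$. If $x_k\ge q^{-r}\delta_k$, then (7) gives $x_{k+1}\le2qx_k\le q^{-2r}\delta_{k+1}$. Otherwise $x_{k+1}\le q^{-r}\delta_k\le q^{-2r}\delta_{k+1}$, because $r\ge1$. This proves (8).

*Removing the factor $q^{-2r}$.* Let $L'=\lfloor(1-\varepsilon)L\rfloor$ and $\delta=\delta_{L'}$. For $k\ge L'$, put $s_k=r^{-1}\log^+(x_k/\delta)$. By (8) and monotonicity, $s_k\le2\log(1/q)$. Using (7), $q\le1/2$ and $1-e^{-s}\ge s/(1+s)$, we get

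$$\log x_{k+1}\le\log x_k-(1-q)(1-e^{-s_k})\le\log x_k-s_k/B.$$

Thus $s_{k+1}\le\{1-1/(Br)\}s_k$. Since $L-L'\ge\varepsilon L$, the choice of $r$ gives $s_L\le\varepsilon s_{L'}$. As $x_L\le x_{L'}\le1$, it follows that $x_L\le\delta^{1-\varepsilon}$.

Finally, $M^{-L}<Mu/m$ implies $(2q)^{L'}\le M^{2d}(u/m)^{d(1-\varepsilon)^2}$. Hence

$$x_L\le C\{(u/m)^d+\alpha(u)\}^{(1-\varepsilon)^3}.$$

The lemma follows from $(1-\varepsilon)^3\ge1-\eta$ and $\max_iX_i^2\le D^{1/r}\|X\|_{2r}^2$. $\square$

To obtain Theorem 2, take $Q=[0,n]^d$ and $W_i=W_{n,b_i}$. Then $|\bar h_i-Eh_i|\le2(2/\kappa)^d|X_i(Q)|$. $\square$

### 5.2 Proof of Theorem 1(a)

Divide $[0,n]^d$ into cubes of side $m_k=5^{-k}n$, called cubes of *level $k$*.

A *variable of level $k$* assigns a random number $g(Q)\in[0,1]$ to each cube $Q$ of that level. It must be obtained by applying one fixed measurable function to the configuration in $Q^+$, shifted so that the lower corner of $Q$ is the origin. By stationarity the law of $g(Q)$ does not depend on $Q$, which we usually omit. An *event of level $k$* is one whose indicator is such a variable.

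For $k'\le k$, let $\Pi_{k'}g(Q)$ be the average of $g$ over the level $k$ subcubes of the level $k'$ cube $Q$. This is a variable of level $k'$. We have $E\Pi_{k'}g=Eg$, and $\Pi_{k''}\Pi_{k'}=\Pi_{k''}$ for $k''\le k'$.

**Lemma 4.** *Let $g$ be a vector of $p$ variables of level $k_2$, let $0\le k_1<k_2$, and let $\varepsilon>0$. There are a level $k\in(k_1,k_2]$ and a point $z\in\mathbf R^p$ such that, in the Euclidean norm,*

$$P(\|\Pi_kg-z\|>\varepsilon)\le20\,\alpha(m_{k_2})+\frac{4\cdot5^dp}{\varepsilon^2(k_2-k_1)}.$$

*Proof.* Let $e_k=E\|\Pi_kg\|^2\in[0,p]$. If a cube $Q$ of level $k-1$ has subcubes $Q_1,\dots,Q_{5^d}$ of level $k$, then

$$e_k-e_{k-1}=5^{-d}\sum_sE\|\Pi_kg(Q_s)-\Pi_{k-1}g(Q)\|^2 .$$

Choose $k\in(k_1,k_2]$ with $e_k-e_{k-1}\le p/(k_2-k_1)$. Let $X,X'$ be the values of $\Pi_kg$ on two subcubes whose lower corners are at distance $4m_k$. Then

$$E\|X-X'\|^2\le\frac{2\cdot5^dp}{k_2-k_1},$$

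and the strong mixing coefficient of $X$ and $X'$ is at most $\alpha(m_{k_2})$.

The Gaussian kernel is positive definite. Hence $\exp(-\|x-x'\|^2/\varepsilon^2)=\langle\phi(x),\phi(x')\rangle$ for a continuous map $\phi$ into the unit sphere of a separable Hilbert space. Lemma 1 and $e^{-s}\ge1-s$ give

$$1-\langle E\phi(X),E\phi(X')\rangle\le10\,\alpha(m_{k_2})+\frac{2\cdot5^dp}{\varepsilon^2(k_2-k_1)}.$$

The left side is the average of $E[1-\exp(-\|X-z\|^2/\varepsilon^2)]$ over $z$ drawn from the law of $X'$. So some $z$ satisfies the same bound. The integrand exceeds $1/2$ when $\|X-z\|>\varepsilon$, which proves the lemma. $\square$

The next lemma combines different scales. Its bound does not depend on their number.

**Lemma 5.** *Let $\Lambda\ge1$ be an integer and $\Lambda_j=2^{j-1}\Lambda$. For $1\le j\le J$, let $G_j$ be a variable of level $\Lambda_j$. Then*

$$E\max_{j\le J}\Pi_0G_j\le2\max_{j\le J}EG_j+C_d\{\alpha(m_{\Lambda_J})+\Lambda^{-1/4}\}.$$

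*Proof.* Put $\Lambda_0=0$ and $\varepsilon_j=(\Lambda_j-\Lambda_{j-1})^{-1/4}$, so that $\sum_j\varepsilon_j\le8\Lambda^{-1/4}$. Let

$$\delta=20\,\alpha(m_{\Lambda_J})+12\cdot5^d\Lambda^{-1/4}.$$

We may assume that $\delta\le1/2$.

*Exceptional events.* For $j=J,J-1,\dots,1$ we construct a level $k_j\in(\Lambda_{j-1},\Lambda_j]$ and an event $V_j$ of level $k_j$ with $P(V_j)\le\delta$. Once these are chosen, we define variables of level $k_j$ by

$$g_{j,j}=1_{V_j},\qquad g_{j,t}=1_{V_j}\,\Pi_{k_j}g_{j+1,t}\quad(j<t\le J).$$

Thus $g_{j,t}$ is the proportion of nested sequences of subcubes that stay in $V_j,\dots,V_t$. By induction, $g_{j,t}$ is nonincreasing in $t$.

Suppose that the stages after $j$ are complete. Classify the indices $t>j$ by the value of $\lfloor Eg_{j+1,t}/\varepsilon_j\rfloor$, and select the smallest index in each class. For every $t>j$ there is then a selected $t'$ with

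$$g_{j+1,t}\le g_{j+1,t'},\qquad E(g_{j+1,t'}-g_{j+1,t})\le\varepsilon_j. \tag{9}$$

Form the vector consisting of $G_j$ and the variables $\Pi_{\Lambda_j}g_{j+1,t'}$ for selected $t'$. It has at most $2+1/\varepsilon_j\le3/\varepsilon_j$ coordinates. Apply Lemma 4 to this vector, with levels $\Lambda_{j-1},\Lambda_j$ and tolerance $\varepsilon_j$. Let $k_j$ be the resulting level, and let $V_j$ be the event that the deviation exceeds $\varepsilon_j$. Then

$$P(V_j)\le20\,\alpha(m_{\Lambda_J})+12\cdot5^d\varepsilon_j\le\delta.$$

Off $V_j$, each coordinate $g$ of the vector has $\Pi_{k_j}g$ within $\varepsilon_j$ of a constant. Since $P(V_j^c)\ge1/2$, this implies

$$\Pi_{k_j}g\le2E[1_{V_j^c}\Pi_{k_j}g]+2\varepsilon_j\quad\text{off }V_j.$$

Applying this to $G_j$ gives

$$\Pi_{k_j}G_j\le1_{V_j}+2EG_j+2\varepsilon_j. \tag{10}$$

Applying it to the selected variables and using (9) gives, for every $t>j$,

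$$1_{V_j^c}\Pi_{k_j}g_{j+1,t}\le2E[1_{V_j^c}\Pi_{k_j}g_{j+1,t}]+4\varepsilon_j. \tag{11}$$

*Telescoping.* The left side of (11) equals $\Pi_{k_j}g_{j+1,t}-g_{j,t}$. Averaging over all cubes therefore yields

$$\Pi_0g_{j+1,t}-\Pi_0g_{j,t}\le2(Eg_{j+1,t}-Eg_{j,t})+4\varepsilon_j.$$

Sum over $j=1,\dots,t-1$. Since $g_{t,t}=1_{V_t}$ and $0\le g_{1,t}\le1_{V_1}$, we obtain

$$\Pi_01_{V_t}\le\Pi_01_{V_1}+2\delta+4\sum_{j<t}\varepsilon_j.$$

Together with (10), this gives the pointwise bound

$$\max_t\Pi_0G_t\le\Pi_01_{V_1}+2\delta+2\max_tEG_t+4\sum_j\varepsilon_j.$$

The only random term on the right has expectation at most $\delta$. $\square$

*Proof of Theorem 1(a).* We suppress $n$ from the subscripts. First assume that $|h_i|\le1$. For large $n$ we have $\sum_ic_i^A\le1$. Put

$$L_i=\log_5(1/c_i),\qquad\Lambda=\lfloor\tfrac12\min_iL_i\rfloor\to\infty,\qquad\Lambda_j=2^{j-1}\Lambda.$$

The groups $\mathcal I_j=\{i:2\Lambda_j\le L_i<4\Lambda_j\}$ partition the indices, and $\#\mathcal I_j\le5^{4A\Lambda_j}$. Let $J$ index the last nonempty group. Since $b_i\ge1$, we have $m_{\Lambda_J}\ge\sqrt n$.

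Define $X_i(Q)$ as in Lemma 3, with $W_i=\mathbf R^d$. For cubes of level $\Lambda_j$, put $G_j(Q)=\max_{i\in\mathcal I_j}|X_i(Q)|$, with $G_j=0$ if the group is empty. The sizes in $\mathcal I_j$ are at most $u_j=5^{-2\Lambda_j}n$, so $G_j$ is a variable of level $\Lambda_j$. Apply Lemma 3 with $u=u_j$, $m/u=5^{\Lambda_j}$ and $\eta=1/2$. This gives

$$\max_jEG_j^2\le Ce^{4AC}\{5^{-d\Lambda}+\alpha(\min_ib_i)\}^{1/2}\to0.$$

By Lemma 5, $E\max_j\Pi_0G_j\to0$.

Now let $i\in\mathcal I_j$. Suppose that a cube $Q$ of level $\Lambda_j$ meets $W_{n,b_i}$ but is not contained in it. Then $Q^+$ meets both $K_n$ and its complement, so $Q$ lies within distance $2\cdot5^{-\Lambda}n$ of $\partial K_n$. Let $\omega(s)$ be the volume of the closed $s$-neighbourhood of $\partial K$. It tends to zero with $s$, because $\partial K$ is compact and null. Splitting the integral (4) among the cubes gives

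$$\max_i|\bar h_i-Eh_i|\le2(2/\kappa)^d\{\max_j\Pi_0G_j+\omega(2\cdot5^{-\Lambda})\}.$$

The left side is bounded and tends to zero in $L_1$, hence also in $L_2$.

In general, apply the bounded case to $h_i1\{|h_i|\le T\}$. The remainders are all dominated by $H_n1\{H_n>T\}$. By stationarity and Minkowski's inequality, their contribution to the maximum has $L_2$ norm at most

$$\{(2/\kappa)^d+1\}\,(E[H_n^2;H_n>T])^{1/2}.$$

Let $n\to\infty$ and then $T\to\infty$. $\square$

### 5.3 Proof of Theorem 1(b)

We use three known results.

* **Yao–Yao partition** (Lehec, 2009, Theorem 3 and Proposition 4). Let a finite measure on $\mathbf R^d$ vanish on hyperplanes. Then $\mathbf R^d$ splits into $2^d$ closed convex cones of equal measure, with disjoint interiors and a common apex. Every closed half-space that contains the apex contains one of the cones.
* **Fock space representation** (Last and Penrose, 2017, Theorem 18.6). Let $F,G$ be square integrable functions of a Poisson process with $\sigma$-finite intensity $\mu$. Then $\mathrm{Cov}(F,G)=\sum_{p\ge1}\langle f_p,g_p\rangle_{L_2(\mu^p)}/p!$. Here $f_p(a_1,\dots,a_p)$ is the expected iterated difference of $F$ under addition of the points $a_1,\dots,a_p$, and $g_p$ is defined likewise.
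* **Csáki–Fischer theorem** (Bradley, 2007, Theorem 6.1). For countably many independent pairs of $\sigma$-algebras, the maximal correlation between the two joins is the supremum of the maximal correlations of the pairs.

The field in the next lemma contains rare large patterns. Each pattern is accompanied by much more frequent subpatterns, so that at least one of two separated regions cannot tell that the pattern reaches the other.

**Lemma 6.** *There is $C_0=C_0(K)$ with the following property. For $0<\rho\le1/2$ and $4/\kappa\le u\le\kappa n/2$, there is a homogeneous $\{0,1\}$-valued field $\xi$ such that:*

*(i) its maximal correlation between two compact convex sets is at most $2\rho$ if their distance exceeds $2$, and is zero if their distance exceeds $3n$;*

*(ii) with probability at least $1-\rho$, $\xi$ vanishes on $[0,u]^d$;*

*(iii) with probability at least $1-\exp\{-(u/n)^{C_0\log(1/\rho)}\}$, every set $K_b+y\subset[0,n]^d$ with $b\ge u/2$ contains a unit cube on which $\xi=1$.*

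*Proof.* Put $\ell=\kappa u/4\ge1$. We build a finite rooted tree whose vertices $v$ carry finite sets $U_v$. The root carries $\ell\mathbf Z^d\cap[0,n+\ell]^d$, which has $\nu\le\{6n/(\kappa u)\}^d$ points.

A vertex with $\#U_v\le1$ is a leaf. Otherwise, take a Yao–Yao partition for Lebesgue measure on $U_v+[0,1]^d$. For each cone, give $v$ a child, obtained by deleting all $z\in U_v$ for which $z+[0,1]^d$ meets that cone. Each child loses at least a proportion $2^{-d}$ of the points. Hence the depth $|v|$ of any vertex is at most $2^d\log\nu+1$. Put

$$\Sigma=\sum_v\rho^{-2|v|},\qquad w=\frac{\rho}{(2u)^d\nu\Sigma}.$$

Since $n/u\ge2$ and $\rho\le1/2$, we have $\log\Sigma\le C\log(n/u)\log(1/\rho)$.

Take a Poisson process of pairs $(v,x)$ with intensity $\mu$ given by $w\rho^{-2|v|}\,dx$. To each pair attach the grain $\Gamma(v,x)=x+U_v+[0,1]^d$. Let $\xi$ be the indicator of the union of the grains.

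The expected number of grains that meet $[0,u]^d$ is at most $w\Sigma\nu(u+1)^d\le\rho$. This proves (ii).

The number of root grains with $x\in[-\ell,0]^d$ is Poisson with mean

$$w\ell^d=\frac{\rho(\kappa/8)^d}{\nu\Sigma}\ge(u/n)^{C_0\log(1/\rho)},$$

for a suitable $C_0$. Each set $K_b+y$ in (iii) contains a cube of side $2\ell$, and hence contains one of the unit cubes of any such grain. This proves (iii).

Grains have diameter at most $3n$, which gives the second part of (i). For the first part, let $E_1,E_2$ be compact convex sets at distance greater than $2$. Suppose that $\Gamma(v,x)$ meets both. Then $v$ is not a leaf. The sets $E_k-x+[-1,1]^d$, $k=1,2$, are strictly separated by a hyperplane. Hence one of the cones at $v$ misses one of these sets, say the $k$th. The unit cubes deleted for the corresponding child $v'$ then miss $E_k-x$, so

$$\Gamma(v',x)\cap E_k=\Gamma(v,x)\cap E_k .$$

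Choose the first pair $(k,v')$ with this property in a fixed ordering. This splits the pairs $(v,x)$ whose grains meet both sets into measurable classes $\mathcal X_1,\mathcal X_2$, according to the value of $k$.

Let $f,g\in L_2(\mu)$ depend only on $\Gamma\cap E_1$ and $\Gamma\cap E_2$, respectively, and vanish when these sets are empty. For fixed $x$ the map $v\mapsto v'$ is injective, and it multiplies the intensity by $\rho^{-2}$. Therefore

$$\int_{\mathcal X_1}f^2\,d\mu\le\rho^2\|f\|^2,\qquad\int_{\mathcal X_2}g^2\,d\mu\le\rho^2\|g\|^2,$$

and so

$$\int|fg|\,d\mu\le2\rho\|f\|\,\|g\|. \tag{12}$$

Now let $F$ and $G$ be bounded functions of $\xi$ on $E_1$ and on $E_2$. As functions of their first argument, the kernels $f_p,g_p$ have the form just described. Apply (12) in that argument, and the Cauchy–Schwarz inequality in the other arguments and in $p$. This gives $|\mathrm{Cov}(F,G)|\le2\rho(\mathrm{Var}F\cdot\mathrm{Var}G)^{1/2}$. Bounded functions are dense in $L_2$, so (i) follows. $\square$

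*Proof of Theorem 1(b).* Fix $A>0$. Since (1) fails and $\max_ic_{n,i}\to0$, the sum $\sum_ic_{n,i}^{A+2}$ is unbounded in $n$. When it exceeds one, some interval $(2^{-k-1},2^{-k}]$ with $k\ge1$ contains at least $2^{k(A+1)}$ of the $c_{n,i}$. Otherwise the sum would be at most $\sum_{k\ge1}2^{-k}$. With $u=2^{-k}n$, at least $2(n/u)^A$ of the sizes then lie in $(u/2,u]$. By (5), $u\to\infty$ and $u/n\to0$ along such $n$.

Let $\rho_j=2^{-j}$. We can therefore choose increasing $n_j$, numbers $u_j\in[4/\kappa,\kappa n_j/2]$ with $u_{j+1}>2u_j$, and index sets $\mathcal I_j$ such that

$$b_{n_j,i}\in(u_j/2,u_j]\quad(i\in\mathcal I_j),\qquad\#\mathcal I_j\ge2(n_j/u_j)^{C_0\log(1/\rho_j)}.$$

For each $j$ and each $i\in\mathcal I_j$, take an independent field $\xi_{j,i}$ from Lemma 6 with parameters $(\rho_j,u_j,n_j)$. Let $Z(s)=(\xi_{j,i}(s))_{j,i}$, and let $N$ be an independent Poisson process of unit rate.

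By Lemma 6(i) and the Csáki–Fischer theorem, the maximal correlation of $Z$ between compact convex sets at distance at least $l>2$ is at most $\sup\{2\rho_j:3n_j\ge l\}$. This tends to zero as $l\to\infty$, so (3) holds.

For $i\in\mathcal I_j$, let $h_{n_j,i}$ indicate that $\xi_{j,i}=1$ at some point of $N$ in $K_{b_{n_j,i}}$. Set all other statistics equal to zero. By Lemma 6(ii), $Eh_{n_j,i}\le\rho_j$.

With probability at least $1-e^{-2}$, the event in Lemma 6(iii) occurs for some $i\in\mathcal I_j$. Conditionally on $Z$, every replicate of that statistic then has expectation at least $1-e^{-1}$. Hence

$$E\max_i\bar h_{n_j,i}\ge(1-e^{-2})(1-e^{-1})>\tfrac12 .$$

Finally, the intervals $(u_j/2,u_j]$ are disjoint. If the sizes are distinct for each $n$, we have therefore defined at most one nonzero statistic of each size. These statistics, with zero for the remaining sizes, form the required sequence $h(K_b)$. $\square$

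### 5.4 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Let $h$ be a statistic of size $b\le\kappa m/2$. Truncation at $T$ and Theorem 2, with $D=1$ and $\eta=1/2$, give

$$E|\bar h_m(b)-Eh|\le CT\{(b/m)^d+\alpha(b)\}^{1/4}+2E[|h|;|h|>T]. \tag{13}$$

Apply this to $h=h_{n,i}$, with $m=m_{n,i}=\lceil\sqrt{nb_{n,i}}\,\rceil$. For each $\varepsilon>0$, the events $\{|\bar h_m(b)-Eh|>\varepsilon\}$ then have probability tending to zero, uniformly in $i$.

The indicators of these events are statistics of sizes $m_{n,i}$. Since $m_{n,i}/n\le2c_{n,i}^{1/2}$, these sizes satisfy (5), and they satisfy (1) with exponent $2A$. By Theorem 1(a), with probability tending to one, every indicator has subsampling mean less than $1/2$. In that case every median is within $\varepsilon$ of its target. $\square$

*Proof of Corollary 1.* The estimator $\hat\theta_m(b)$ is the subsampling mean of $t^2$ minus the square of the subsampling mean of $t$. Applying (13) to $t$ and $t^2$ gives

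$$\max_{b\in\mathcal B_n}P(|\hat\theta_m(b)-\theta|>\varepsilon)\to0.$$

The indicator argument used for Theorem 3 now proves the first assertion.

In the same way, $\hat\theta_n(b_n)\to\theta$ in probability for any deterministic $b_n\in\mathcal B_n$. This bounds the minimum from above. For the lower bound, put $t_T=\max(-T,\min(t,T))$. A 1-Lipschitz map cannot increase a variance, so $\hat\theta_n(b)$ is at least the variance of the replicates of $t_T(K_b)$. By Theorem 1(a), applied to $t_T$ and $t_T^2$, the latter differs from $\mathrm{Var}\,t_T(K_b)$ by $o_P(1)$, uniformly over $\mathcal B_n$. By (6), $\sup_b|\mathrm{Var}\,t_T(K_b)-\mathrm{Var}\,t(K_b)|\to0$ as $T\to\infty$. $\square$

*Proof of Corollary 2.* There are deterministic $l_n\to\infty$ and $u_n=o(n)$ with $P(l_n\le\hat b\le u_n)\to1$. So, with probability tending to one, $\hat b$ belongs to the set (i) of Section 4. In the unrounded case it belongs to the set (ii) with $u_n=n^{1-\varepsilon}$. Parts (a) and (b) now follow from Theorems 1(a) and 3 and Corollary 1.

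For (c), let $F^*_{n,b}(x)$ be the subsampling mean of $1\{\tau_b(S(K_b)-\beta)\le x\}$. Theorem 1(a) gives $F^*_{n,\hat b}(x)\to F(x)$ in probability for each $x$. Monotonicity and the continuity of $F$ make this uniform in $x$. Finally,

$$\hat F_{n,\hat b}(x)=F^*_{n,\hat b}\big(x+\tau_{\hat b}\{S(K_n)-\beta\}\big),$$

and the shift tends to zero in probability. $\square$
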